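# A direct proof of the coalescence bound for monotone composite bounding chains

Claude

*Autonomous unpublished manuscript*

## Summary

A composite bounding chain alternates $M-1$ updates that shrink the bounding set for the augmented data with one update that coalesces the whole state once that set is a singleton. For monotone updates with independent random inputs, and with coalescence checked after every $M$ steps, Stein & Meng (2013) showed that the expected coalescence time lies between $M$ and $M/p$, where $p$ is the probability that the first $M-1$ updates leave a singleton for the augmented data. Their proof couples the algorithm to a restarted copy and compares it with a geometric waiting time. We prove the same theorem, under the same assumptions, by summing the probabilities of disjoint events for the original chain. No second chain or comparison of distributions is needed. A four-state example shows that the upper bound can be attained, and that it can fail without monotonicity.

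*Some key words*: Bounding chain; Coalescence time; Coupling from the past; Hazard rate; Monotonicity; Perfect sampling.

## 1. The composite bounding chain

Bounding chains (Huber, 1998, 2004; Häggström & Nelander, 1999) make coupling from the past (Propp & Wilson, 1996) feasible when the paths from all starting states cannot be followed individually; Craiu & Meng (2024) give a review. To sample the posterior distribution of the Dirichlet-multinomial model, Stein & Meng (2013) combined two such chains, one effective for the augmented data $z$ and the other for the parameter $\theta$. Their Theorem 1 bounds the expected coalescence time of the combination, in a form that does not depend on the model.

This paper gives a simpler proof of that theorem. The idea is that, until the bounding set for $z$ collapses to a point, each block of updates has conditional probability at least $p$ of collapsing it. The first collapse happens only once, so the expected number of blocks, multiplied by $p$, is at most one.

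Let the state space be $\Omega=\Omega_z\times\Omega_\theta$. Bounding sets are nonempty products $X=Z\times\Theta\subseteq\Omega$, with $\Omega$ itself among them, and we call $Z$ the $z$-factor of $X$. Two updates $\Phi(X,u)$ and $\Psi(X,v)$ map bounding sets to bounding sets, each containing the image of $X$ under an underlying Markov chain update with the same input. All maps and events are taken to be measurable. The updates are monotone if

$$
\Phi(X,u)\subseteq\Phi(\tilde X,u),\qquad \Psi(X,v)\subseteq\Psi(\tilde X,v)\qquad (X\subseteq\tilde X) \tag{1}
$$

for all $u$ and $v$. Following Stein & Meng (2013), we say that $\Psi$ conditionally induces coalescence if

$$
|Z|=1\quad\text{implies}\quad|\Psi(Z\times\Theta,v)|=1 \tag{2}
$$

for all $\Theta$ and $v$, where $|\cdot|$ denotes cardinality.

Fix an integer $M>1$. The composite chain $X_t=Z_t\times\Theta_t$ is defined by $X_{-1}=\Omega$ and, for $t\geqslant-1$,

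$$
X_{t+1}=\begin{cases}\Psi(X_t,v_t), & t+1\equiv0\pmod M,\\ \Phi(X_t,u_t), & \text{otherwise}.\end{cases} \tag{3}
$$

The inputs are mutually independent, the $u_t$ having one common distribution and the $v_t$ another. This is the chain in equations (16) and (17) of Stein & Meng (2013), with their initializing input relabelled $v_{-1}$. As in their paper, coalescence is checked at times $M,2M,\ldots$, so the coalescence time is

$$
\tau=\min\{t\in\{M,2M,\ldots\}:|X_t|=1\}.
$$

The minimum of an empty set is $\infty$, and $M/0=\infty$.

## 2. Theoretical results: the expected time until coalescence

**Theorem 1** (Stein & Meng, 2013). *Suppose that the updates in the composite chain* (3) *satisfy* (1) *and* (2)*, and let $p=\mathrm{pr}(|Z_{M-1}|=1)$. Then*

$$
M\leqslant E(\tau)\leqslant M/p. \tag{4}
$$

In the Dirichlet-multinomial application, $\Phi$ is the componentwise algorithm of Stein & Meng (2013) and $\Psi$ is their vector algorithm. No property of those particular algorithms is used below.

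*Proof.* By definition, $\tau\geqslant M$. Let $\sigma=\min\{n\geqslant1:|Z_{nM-1}|=1\}$. The update following time $nM-1$ is $\Psi$, so (2) gives $\tau\leqslant M\sigma$. It therefore suffices to show, for $p>0$, that $pE(\sigma)\leqslant1$.

Let $F=\Phi^{M-1}\circ\Psi$, and let $h(X)$ be the probability that the $z$-factor of $F(X)$ is a singleton, so that $h(\Omega)=p$. By (1), $F(X)$ is a nonempty subset of $F(\Omega)$ for every value of the inputs, whence $h(X)\geqslant p$.

The chain moves from $X_{(n-1)M-1}$ to $X_{nM-1}$ by applying $F$, with inputs independent of the earlier inputs that determine $X_{(n-1)M-1}$ and the event $\{\sigma\geqslant n\}$. Conditioning on those earlier inputs gives

$$
1\geqslant\sum_{n=1}^\infty\mathrm{pr}(\sigma=n)
=\sum_{n=1}^\infty E\bigl\{1(\sigma\geqslant n)\,h(X_{(n-1)M-1})\bigr\}
\geqslant p\sum_{n=1}^\infty\mathrm{pr}(\sigma\geqslant n)
=pE(\sigma). \tag{5}
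$$

All terms are nonnegative, so (5) does not presuppose that $\sigma$ or its mean is finite. □

The grouping of the updates as $\Phi^{M-1}\circ\Psi$, and the role of $\Omega$ as the worst starting set, come from the original proof. That proof goes on to define a second algorithm that resets to $\Omega$ in every block, couples it to (3), and carries the inclusion between the two chains along their whole paths. It then identifies the waiting time of the second chain as geometric and concludes by stochastic domination. Here these steps are replaced by the numerical inequality $h\geqslant p$ and the sum (5).

Monotonicity was used only to obtain that inequality, so any lower bound on $h$ can take its place.

**Corollary 1.** *Suppose that the composite chain* (3) *satisfies* (2)*, though not necessarily* (1)*, and that $h(X)\geqslant q>0$ for every bounding set $X$. Then $M\leqslant E(\tau)\leqslant M/q$, and $\mathrm{pr}(\tau>nM)\leqslant(1-q)^n$ for $n=1,2,\ldots$.*

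*Proof.* The bounds on the mean follow as above, with $q$ in place of $p$ in (5). Term by term, the same calculation gives $\mathrm{pr}(\sigma=n)\geqslant q\,\mathrm{pr}(\sigma\geqslant n)$, that is, $\mathrm{pr}(\sigma>n)\leqslant(1-q)\,\mathrm{pr}(\sigma>n-1)$. Iterating and using $\tau\leqslant M\sigma$ gives the tail bound. □

Under (1), and when $p>0$, we may take $q=p$. Thus the geometric tail bound contained in the original proof is also recovered.

## 3. A four-state illustration

The following example is not needed for the proof, but shows that its conclusion and its use of monotonicity are both tight. Let the target be uniform on $\Omega=\{0,1\}^2$, and fix $0<\epsilon\leqslant1$. Let $u$ take the values $0$, $1$ and $*$ with probabilities $\epsilon/2$, $\epsilon/2$ and $1-\epsilon$, and let $v$ be uniform on $\{0,1\}$. Define

$$
\Phi(Z\times\Theta,u)=\begin{cases}\{u\}\times\Theta, & u\neq *,\\ Z\times\Theta, & u=*,\end{cases}
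\qquad\Psi(Z\times\Theta,v)=Z\times\{v\}. \tag{6}
$$

These are the exact images of $Z\times\Theta$ under a Gibbs update of $z$, performed with probability $\epsilon$, and a Gibbs update of $\theta$. They satisfy (1) and (2), and $p=1-(1-\epsilon)^{M-1}$.

The chain coalesces at the end of the first block that contains an input $u\neq*$. Hence $\tau=MG$, where $G$ is geometric on $\{1,2,\ldots\}$ with mean $1/p$. Varying $\epsilon$ shows that the upper bound in (4) is attained for every $M>1$ and every $p\in(0,1]$.

Now loosen (6) by setting $\Phi(\Omega,u)=\Omega$ and $\Psi(\{0,1\}\times\{\theta\},v)=\Omega$ for $\theta=0,1$, leaving all other values unchanged. Enlarging outputs preserves the bounding property, and neither (2) nor $p$ is affected. However, $\Psi$ is no longer monotone.

If the first block fails, then $X_M=\cdots=X_{2M-1}=\Omega$, and $X_{2M}$ has the same distribution as $X_0$. Every failure therefore wastes the following block, and $\tau=M(2G-1)$. The mean is $M(2-p)/p$, which exceeds $M/p$ whenever $p<1$. Thus (1) cannot simply be deleted from Theorem 1.

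## 4. Concluding remarks

Restarting remains the natural device when the algorithm itself restarts, as in read-once coupling from the past (Wilson, 2000). For the chain (3), the restarted copy is an artefact of the analysis, and (5) dispenses with it.

The original proof is already short, so the saving is modest in absolute terms; it is the only earlier proof of Theorem 1 known to us. Neither proof says how large $p$ is in a given model. That must be bounded separately or estimated by simulation, as in Stein & Meng (2013, § 5).

## Appendix

The closest precursor of Theorem 1 is in the running-time analysis of Propp & Wilson (1996). For a single monotone chain with coupling time $T$, they show that $\mathrm{pr}(T>k)$ is submultiplicative in $k$ and deduce that $E(T)\leqslant k/\mathrm{pr}(T\leqslant k)$. That argument also passes through a geometric bound on the tail.

We claim no novelty for the summation in (5), only for its use in place of the restart coupling. It is the standard way to see that a waiting time with hazard rate at least $p$ has mean at most $1/p$; a related lemma for stopping times appears in Williams (1991, § 10.11). It also underlies the usual proof of the identity of Wald (1944). Indeed, under the assumptions of Theorem 1 with $p>0$, the variable $\sigma$ is almost surely finite, so the first inequality in (5) is an equality and

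$$
E\left\{\sum_{n=1}^{\sigma}h(X_{(n-1)M-1})\right\}=1.
$$

This locates all the slack in the upper bound. Equality $E(\tau)=M/p$ holds if and only if, almost surely, $\tau=M\sigma$ and every term in this sum equals $p$, as happens for the chain (6).

## References

Craiu, R. V. & Meng, X.-L. (2024). Perfecting MCMC sampling: Recipes and reservations. arXiv:2401.02518.

Häggström, O. & Nelander, K. (1999). On exact simulation of Markov random fields using coupling from the past. *Scand. J. Statist.* **26**, 395–411.

Huber, M. (1998). Exact sampling and approximate counting techniques. In *Proc. 30th Symp. Theory Comp.* New York: Association for Computing Machinery, pp. 31–40.

Huber, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Prob.* **14**, 734–53.

Propp, J. G. & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algor.* **9**, 223–52.

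Stein, N. M. & Meng, X.-L. (2013). Practical perfect sampling using composite bounding chains: the Dirichlet-multinomial model. *Biometrika* **100**, 817–30.

Wald, A. (1944). On cumulative sums of random variables. *Ann. Math. Statist.* **15**, 283–96.

Williams, D. (1991). *Probability with Martingales*. Cambridge: Cambridge University Press.

Wilson, D. B. (2000). How to couple from the past using a read-once source of randomness. *Random Struct. Algor.* **16**, 85–113.
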